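# Strategic ranking through score cutoffs: a short proof of the second price effort theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the strategic ranking model of Liu, Garg and Borgs, applicants exert costly effort and are rewarded by a step function of their rank. The model's main theorem says that there is an essentially unique equilibrium, that it keeps applicants in their original reward bands, and that its efforts follow a second price formula. This note gives a short, self-contained proof. Every strategy presents applicants with a finite menu of score cutoffs, and one convexity inequality orders their choices from that menu. Rank preservation, uniqueness and existence all follow from these two facts. The note also makes explicit a convention about gaps in the score distribution, which the original proof uses tacitly and without which existence fails.

## 1 INTRODUCTION

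When a school has a fixed number of seats, the score needed for admission depends on how hard everyone works. Liu, Garg and Borgs (2022), henceforth LGB, model this competition as *strategic ranking*. Their results on welfare and access rest on their Theorem 2.2, which determines the equilibrium for every step-function reward.

The original proof works with effort levels. It first shows that equilibrium ties cannot straddle two rewards. It then derives rank preservation from two lemmas comparing four efforts, and iterates those lemmas to exclude upward and downward deviations across several bands. A further deviation argument gives uniqueness. The proof here works with score cutoffs and has three steps.

**First** (Lemma B.1), against any strategy, an applicant's problem reduces to choosing the largest of $K$ numbers, one for each reward level. This handles ties and all possible deviations at once.

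**Second** (Lemma B.2), a comparison of two chords of a convex function shows that more skilled applicants choose weakly higher levels. Applicants who exert only the baseline effort need no separate case.

**Third**, the applicant on the border of two bands must be indifferent between them, and this equation is the second price formula. Its necessity gives uniqueness and its sufficiency gives existence.

The argument covers every number of levels and every tie-breaking order. It uses no derivatives and no outside result beyond elementary facts about convex functions. It also allows linear costs, and it replaces the exceptional null set in the theorem by a finite set.

One point of interpretation is needed. LGB's existence proof assumes that an applicant must match the scores of a band to earn its reward. Their definitions, read literally, also give that reward to a score in the empty interval just below the band. I follow their proof. Remark A.1 shows that under the literal reading no equilibrium exists when $K\ge2$.

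### 1.1 Related work

**Strategic ranking.** The model, both results of Section 2.2 and the effort formula are due to LGB, and theirs is the only earlier proof I know for this model. Lemma B.2 uses concave returns and convex costs for the same purpose as their Lemmas C.3 and C.4.

**Economics: contests and screening.** Olszewski and Siegel (2016) approximate equilibria of large finite contests by mechanisms that implement the assortative allocation. Bodoh-Creed and Hickman (2018) and Krishna et al. (2025) study admissions as a large contest, the latter with pooled ranks. LGB's Remark A.6 explains why the first two papers do not directly give their results. That single crossing makes choices monotone, and makes local incentive constraints sufficient, is classical (Spence, 1973; Myerson, 1981; Maskin and Riley, 1984; Milgrom and Shannon, 1994).

**Cutoffs as prices.** Treating admission cutoffs as market-clearing prices is an idea I take from Azevedo and Leshno (2016). Emelianov, Gast and Loiseau (2022) similarly reduce a selection game with noisy scores to one quantile threshold. The contribution of this note is to combine these standard ideas into a short and complete proof of LGB's theorem.

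## 2 MODEL AND EQUILIBRIUM

### 2.1 Model

**Applicants.** A unit mass of applicants is labeled by pre-effort rank $\theta$, uniform on $[0,1]$. Effort $e\ge0$ costs $p(e)$ and gives applicant $\theta$ the score $g(e)f(\theta)$. The functions $f,g,p$ are continuous and non-negative, and:

- the skill $f$ is strictly increasing;
- the effort transfer $g$ is strictly increasing and concave;
- the cost $p$ is convex with a unique minimizer $e_0$, and $p(e_0)=0$.

LGB make the stronger assumption that $p$ is strictly convex. In either case, $p$ increases strictly from $0$ to $\infty$ on $[e_0,\infty)$.

**Tie breaking.** A strategy is a measurable map $\theta\mapsto e(\theta)$. Let $F$ be the CDF of the resulting scores, and $F_-$ its left limit. An applicant $\theta$ who presents score $v$, possibly by deviating, receives a rank $\gamma(\theta,v)$. Write $\theta_{\rm post}$ for the rank received without deviating. Only two properties of the ranking are used:

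$$F_-(v)\le\gamma(\theta,v)\le F(v),\qquad \theta_{\rm post}\text{ is uniform on }[0,1].$$

LGB's ranking has both by construction, for every tie-breaking function.

**Ranking designer (school).** The school fixes rewards $\ell_0<\dots<\ell_{K-1}$ and cut-points $0=c_0<\dots<c_K=1$. The reward function $\lambda$ equals $\ell_k$ on the band $\psi_k=[c_k,c_{k+1})$, with $1$ included in the top band. A strategy determines *score cutoffs* $t_0\le\dots\le t_{K-1}$ by

$$t_0=0,\qquad t_k=\inf\{v:F(v)>c_k\}\quad(k\ge1).$$

A score $v$ earns $\lambda(\gamma(\theta,v))$, subject to the **gap convention**: if its rank is exactly $c_k$ but $v<t_k$, it earns $\ell_{k-1}$. Since ranks are uniform, the convention changes the realized rewards of at most a null set of applicants.

A score below $t_k$ has rank at most $c_k$. For $k\ge1$, a score above $t_k$ has rank greater than $c_k$. Hence, for every $k$,

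$$\text{scores below }t_k\text{ earn less than }\ell_k,\text{ and scores above }t_k\text{ earn at least }\ell_k.\tag{1}$$

**Individual welfare and equilibrium.** An applicant's welfare is reward minus cost.

**Definition 1** (Equilibrium). A strategy is an *equilibrium* if every applicant's effort maximizes that applicant's welfare, with the ranking and cutoffs induced by the strategy held fixed.

### 2.2 Equilibria characterization

The first result says that competition does not change who receives which reward.

**Proposition 2.1** (Rank preservation; LGB). *In any equilibrium, each applicant $\theta\notin\{c_0,\dots,c_{K-1}\}$ earns $\lambda(\theta)$.*

To describe the efforts, define for $x\ge0$

$$G(x)=\min\{e\ge e_0: g(e)\ge x\},$$

with $G(x)=\infty$ if there is no such $e$. This equals LGB's expression $\max(g^{-1}(x),e_0)$ wherever the latter is defined.

**Theorem 2.2** (Second price effort; LGB). *Let $e_0(\theta)=e_0$. For $k=1,\dots,K-1$ in turn, define $\tilde e_{k-1}>e_{k-1}(c_k)$ by*

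$$p(\tilde e_{k-1})=p(e_{k-1}(c_k))+\ell_k-\ell_{k-1},\tag{2}$$

*and put*

$$s_k=g(\tilde e_{k-1})f(c_k),\qquad e_k(\theta)=G\big(s_k/f(\theta)\big)\quad(\theta\ge c_k).$$

*The strategy in which each $\theta\in\psi_k$ exerts $e_k(\theta)$ is an equilibrium, and under it $\lambda(\theta_{\rm post})=\lambda(\theta)$ for all $\theta$. Every equilibrium agrees with it outside $\{c_0,\dots,c_{K-1}\}$.*

The recursion is well defined even for bounded $g$, because $e_0\le e_k(\theta)\le\tilde e_{k-1}$ for $\theta\ge c_k$. In words, the theorem says that the equilibrium cutoffs are the numbers $s_k$, and that each applicant reaches the cutoff of their own band as cheaply as possible. Both results are proved in Appendix B.

## 3 DISCUSSION

The proof separates the roles of the assumptions. Competition enters only through property (1) and the fixed mass of applicants receiving each reward, which is why the tie-breaking order is irrelevant. The curvature of $g$ and $p$ matters through the convexity of the single function $p\circ G$. The analogy with second price auctions also becomes concrete: $s_k$ is the score at which the strongest applicants excluded from band $k$ stop wanting to enter it.

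## A Supplemental model discussion

The following remark is not used in the proofs.

**Remark A.1** (The gap convention is necessary). Suppose that a score $v$ always earns $\lambda(\gamma(\theta,v))$. Take $f(\theta)=2\theta$, $g(e)=\sqrt e$, $p(e)=e^2$, rewards $0$ and $1$, and $c_1=1/2$. Under the strategy of Theorem 2.2, half the applicants score $0$ and half score $1$. The score $1/2$ has rank $F(1/2)=c_1$ and earns the full reward, so everyone in the upper half gains by deviating to it.

In fact, this reading admits no equilibrium in any instance with $K\ge2$. Property (1) holds for it with the cutoffs $t'_0=0$ and $t'_k=\min\{v:F(v)\ge c_k\}$. The proofs of rank preservation and uniqueness below use only (1), the ordering of the cutoffs and the uniformity of ranks, so they apply unchanged. They show that in any equilibrium $t'_1=s_1>g(e_0)f(c_1)$, and that almost all of $\psi_0$ exerts $e_0$. The second fact gives $F(g(e_0)f(c_1))\ge c_1$, contradicting the first.

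## B Proofs for Section 2.2

If $f(0)=0$, applicant $0$ cannot change their score, so $e_0$ is their best response, as the theorem prescribes. All other applicants have $f(\theta)>0$, which is assumed below whenever best responses are considered.

The inverse of an increasing concave function is convex. So $G$, and therefore $h=p\circ G$, is convex, non-decreasing and continuous as a map into $[0,\infty]$, where $p(\infty)=\infty$. When finite, $G(t/f(\theta))$ is the unique cheapest effort with which $\theta$ scores at least $t$. Given a strategy and its cutoffs, define

$$u_k(\theta)=\ell_k-h\big(t_k/f(\theta)\big).$$

Since $u_0=\ell_0$, the largest of these numbers is finite.

**Lemma B.1** (Finite menu). *An effort $e$ that earns $\ell_k$ for applicant $\theta$ is a best response if and only if $e=G(t_k/f(\theta))$ and $u_k(\theta)=\max_j u_j(\theta)$.*

*Proof.* By (1), an effort earning $\ell_k$ produces a score of at least $t_k$. Its welfare is therefore at most $u_k(\theta)$, with equality exactly when $e=G(t_k/f(\theta))$. On the other hand, if $u_j(\theta)$ is finite, efforts just above $G(t_j/f(\theta))$ earn at least $\ell_j$ by (1), at a cost arbitrarily close to $h(t_j/f(\theta))$. So the supremum of the applicant's welfare is $\max_j u_j(\theta)$, and the claim follows. ∎

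**Lemma B.2** (Single crossing). *Let $j<k$ and $\theta<\theta'$. If $u_k(\theta)$ is finite and $u_k(\theta)\ge u_j(\theta)$, then $u_k(\theta')>u_j(\theta')$.*

*Proof.* Put $x=t_j/f(\theta)$, $y=t_k/f(\theta)$ and $r=f(\theta)/f(\theta')<1$. Then $0\le x\le y$, and

$$h(ry)-h(rx)\le r\big(h(y)-h(x)\big)\le r(\ell_k-\ell_j)<\ell_k-\ell_j.$$

The first inequality is trivial if $x=y$. Otherwise it says that the chord of the convex function $h$ over $[rx,ry]$ is no steeper than its chord over $[x,y]$. The second inequality is the hypothesis, and comparing the two ends gives the claim. ∎

**Proof of Proposition 2.1.** Suppose $\theta>0$ earns $\ell_k$ in equilibrium, and let $\theta'>\theta$. By Lemma B.1, $u_k(\theta)=\max_j u_j(\theta)$. By Lemma B.2, $u_k(\theta')>u_j(\theta')$ for all $j<k$, so $\theta'$ earns at least $\ell_k$. Thus the reward is non-decreasing on $(0,1]$. Since ranks are uniform, it equals $\ell_k$ on a set of measure $c_{k+1}-c_k$, for each $k$. That set must therefore be an interval with endpoints $c_k$ and $c_{k+1}$. ∎

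**Proof of Theorem 2.2.** Set $s_0=0$ and $s_K=\infty$, so that $e_k(\theta)=G(s_k/f(\theta))$ also for $k=0$.

*Uniqueness.* Fix an equilibrium. By Proposition 2.1 and Lemma B.1, each $\theta\in\psi_k\setminus\{c_k\}$ exerts $G(t_k/f(\theta))$ and has $u_k(\theta)=\max_j u_j(\theta)$. It remains to show that $t_k=s_k$. For $k\ge1$, letting $\theta\to c_k$ from both sides gives

$$u_k(c_k)=u_{k-1}(c_k).\tag{3}$$

We have $t_0=s_0$. If $t_{k-1}=s_{k-1}$, then (3) and (2) give

$$p\big(G(t_k/f(c_k))\big)=p(e_{k-1}(c_k))+\ell_k-\ell_{k-1}=p(\tilde e_{k-1}).$$

Hence $G(t_k/f(c_k))=\tilde e_{k-1}$. As $\tilde e_{k-1}>e_0$, this means $t_k=g(\tilde e_{k-1})f(c_k)=s_k$.

*Existence.* Under the stated strategy, $\theta\in\psi_k$ scores $\max\{s_k,\,g(e_0)f(\theta)\}$. For $k<K-1$, the inequality $\tilde e_k>e_k(c_{k+1})$ gives

$$s_{k+1}>\max\{s_k,\,g(e_0)f(c_{k+1})\}.$$

So the scores of each band $\psi_k$ lie in $[s_k,s_{k+1})$, and for $k\ge1$ the applicants just above $c_k$ score exactly $s_k$. Thus $F_-(s_k)=c_k<F(s_k)$ for $k\ge1$, and the cutoffs are $t_k=s_k$.

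An applicant in $\psi_k$ has score at least $t_k$ and rank at least $c_k$, so earns at least $\ell_k$. Their score is below $s_{k+1}$, so by (1) they earn exactly $\ell_k$. This is the assertion $\lambda(\theta_{\rm post})=\lambda(\theta)$, with $\lambda(\theta_{\rm post})$ read under the gap convention.

Since $t_j=s_j$ for all $j$, equation (2) says that $u_j(c_j)=u_{j-1}(c_j)$ for every $j\ge1$, with both sides finite. Lemma B.2 then gives $u_j(\theta)\ge u_{j-1}(\theta)$ for $\theta\ge c_j$. It also gives $u_j(\theta)\le u_{j-1}(\theta)$ for $\theta<c_j$, since otherwise it would force $u_j(c_j)>u_{j-1}(c_j)$. Therefore, for $\theta\in\psi_k$,

$$u_0(\theta)\le\dots\le u_k(\theta)\ge\dots\ge u_{K-1}(\theta).$$

By Lemma B.1, $e_k(\theta)$ is a best response. ∎
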